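# IN DIMENSION AT LEAST TWO, THE FLOW MAP OF THE FOKKER-PLANCK EQUATION CAN REALIZE ANY FINITE MATCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Lavenant and Santambrogio. The flow map of the Fokker-Planck equation does not provide optimal transport. *Applied Mathematics Letters* 133, 2022] it is shown that the Fokker-Planck flow towards the standard Gaussian need not produce an optimal map for the quadratic cost. We ask whether this map obeys some other rule instead. In dimension $d\ge2$ we prove that, on a finite set, injectivity and orientation are its only constraints: its values and any finite number of its derivatives can be prescribed exactly, by a change of the initial density which is arbitrarily small in $L^1$. At small scale it can approximate any orientation-preserving embedding of a cube. For a Baire generic initial measure with finite second moment, the coupling given by the flow has full support, so it is optimal for no continuous cost other than the costs $a(x)+b(z)$. We also build strongly log-concave densities whose flow map has a nontrivial periodic orbit.

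---

Throughout, $d\ge 2$ and $\gamma$ is the standard Gaussian density on $\mathbb R^d$. Let $\mathcal D$ be the set of smooth positive probability densities $\mu$ such that $\nabla\log(\mu/\gamma)$ is bounded. Given $\mu\in\mathcal D$, we solve the Fokker-Planck equation
$$\partial_t\mu_t=\Delta\mu_t+\nabla\cdot(x\mu_t),\qquad \mu_0=\mu,\tag{1}$$
and we follow its Wasserstein velocity:
$$\partial_tS_t=v(t,S_t),\qquad v(t,x)=-x-\nabla\log\mu_t(x),\qquad S_0=\mathrm{Id}.\tag{2}$$
As recalled below, $S_t$ converges to an orientation-preserving diffeomorphism $S^\mu$, the *flow map*, which pushes $\mu$ onto $\gamma$. Its inverse is the transport map of Kim and Milman [10]. We write $\pi^\mu=(\mathrm{Id},S^\mu)\#\mu$ for the corresponding coupling.

Optimal couplings obey rules which can be tested on finite sets. If a coupling has finite and minimal cost for a continuous function $c:\mathbb R^d\times\mathbb R^d\to\mathbb R$, then its support is $c$-cyclically monotone [14, Theorem 1.38]. This means that
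$$\sum_i c(q_i,z_i)\le\sum_i c(q_i,z_{\varsigma(i)})\tag{3}$$
for all points $(q_1,z_1),\dots,(q_n,z_n)$ of the support and all permutations $\varsigma$. The condition is empty exactly when $c$ is *trivial*, that is, of the form $a(x)+b(z)$. For the quadratic cost, a smooth optimal map also has a symmetric Jacobian matrix, and this is the rule which Lavenant and Santambrogio [11] show to fail for flow maps. Their result suggests the following question.

**Question 1.** *Which conditions, involving finitely many points and finitely many derivatives, are satisfied by all the maps $S^\mu$? In particular, are these maps optimal for some nontrivial cost?*

We will see that the only such conditions are injectivity and positivity of the Jacobian determinant.

**Comparison with previous counterexamples.** Optimality for the quadratic cost was doubted in [10] and conjectured in [9]. It was disproved in [15] for an anisotropic Gaussian equilibrium, and in [11] for $\gamma$. More recently, [13] exhibited a measure with four atoms, and a Gaussian smoothing of it, for which the map is not monotone. Each of these examples excludes one property tied to the quadratic cost. Non-optimal fixed points of the rectified flow procedure are given in [12, Example 3.5], for a class of convex costs, and in [8]. There one is free to choose a coupling, whereas $\pi^\mu$ is determined by $\mu$. To our knowledge, Question 1 has not been considered before.

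Interpolation of points is a familiar topic for flows whose velocity is a control, see for instance [2]. Here only the initial datum of (1) can be chosen. We borrow two ideas from other fields. The approximation of volume-preserving maps by shears is due to Andersén [3] and Forstnerič and Rosay [7] in the complex setting. Its real version, combined with rescalings, underlies Turaev's universal dynamics [16], which was found in steady Euler flows in [4]. The passage from approximate to exact finite-dimensional control by a degree argument is standard in control theory, see [1].

**Changes of variables and well-posedness of the flow.** Let $P_t$ be the semigroup generated by $\mathcal L=\Delta-x\cdot\nabla$. Since $\mu_t/\gamma=P_t(\mu/\gamma)$ and $\nabla P_t=e^{-t}P_t\nabla$, the smooth field $v$ is bounded by $e^{-t}\|v(0,\cdot)\|_\infty$. Hence $S^\mu$ exists and $S^\mu-\mathrm{Id}$ is bounded.

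We will use two other standard forms of (2). Let $\gamma_t$ be the centered Gaussian density with covariance $t\,\mathrm{Id}$. Let $\sigma\ne0$ be a nonnegative measure which is the sum of a finite measure and a bounded density. We consider
$$\frac{dx}{dt}=w^\sigma(t,x):=-\frac12\nabla\log(\sigma*\gamma_t)(x).\tag{4}$$
In the variables $s=t^{-1/2}$ and $y=sx$, this equation becomes
$$\frac{dy}{ds}=b^\sigma(s,y):=\frac{N^\sigma(s,y)}{Z^\sigma(s,y)},\qquad (Z^\sigma,N^\sigma)=\int(1,a)\,e^{sa\cdot y-s^2|a|^2/2}\,d\sigma(a).\tag{5}$$
Multiplying $\sigma$ by a constant changes neither equation, so we often omit normalizations.

The matrix $D_yb^\sigma$ is $s$ times a covariance matrix, so solutions do not blow up when $s$ decreases. For $s\ge s'>0$, the flow $F^\sigma_{s,s'}$ from $s$ to $s'$ is therefore an injective, orientation-preserving local diffeomorphism defined on $\mathbb R^d$.

For bounded $y$, the $y$-derivatives of the exponential in (5) are bounded uniformly in $(s,a)$. Thus, if $\sigma$ is finite with finite first moment, $b^\sigma$ and its $y$-derivatives are continuous up to $s=0$, and we can set $F_s^\sigma=F^\sigma_{s,0}$. The flow of (4) transports the measures $\sigma*\gamma_t$. So, for a probability measure $\sigma$, the map $F^\sigma_s(s\,\cdot)$ pushes $\sigma*\gamma_t$ onto $\gamma$.

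When $\sigma$ is a smooth, positive and bounded function, (4) can be started at $t=0$, and we call $X_t^\sigma$ its flow. For $\mu\in\mathcal D$ one has $S_t=e^{-t}X^\mu_{e^{2t}-1}$, whence
$$S^\mu=F^\mu_s(sX^\mu_t),\qquad s=t^{-1/2}.\tag{6}$$
So $S^\mu$ is an injective local diffeomorphism. Being proper, it is a diffeomorphism.

Finally, $\pi^\mu$ makes sense for every $\mu$ in the space $\mathcal P_2$ of probability measures with finite second moment (compare [6, Lemma 2.3]). Set $\pi_t^\mu=(\mathrm{Id},F_s^\mu(s\,\cdot))\#(\mu*\gamma_t)$. Jensen's inequality gives $\|w^\mu(t,\cdot)\|^2_{L^2(\mu*\gamma_t)}\le d/(4t)$. Coupling along trajectories, we get
$$W_2(\pi^\mu_t,\pi^\mu_{t'})\le\sqrt d\,|\sqrt t-\sqrt{t'}|.$$
Therefore $\pi_t^\mu$ converges as $t\to0$, uniformly in $\mu$, to a coupling $\pi^\mu$ of $\mu$ and $\gamma$. By (6), this extends the previous definition. If $\mu^{(j)}\to\mu$ for $W_2$, then $b^{\mu^{(j)}}\to b^\mu$ pointwise, with locally uniform bounds on all $y$-derivatives, so the maps $F_s$ converge locally uniformly. Hence each $\mu\mapsto\pi^\mu_t$ is continuous for weak convergence, and
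$$\mu\mapsto\pi^\mu\ \text{ is continuous from }(\mathcal P_2,W_2)\text{ to the weak topology.}\tag{7}$$

**Motivation.** In a diffusion model with exact score, $S^\mu(x)$ is the latent code of the data point $x$ [9]. Flow matching from an independent Gaussian source also reduces to (5), and gives the same codes. The stochastic noising process does solve an entropic transport problem [5], so one may hope for a variational description of the deterministic codes as well. Our results go the other way.

Let $\|g\|=\int(1+|x|^2)|g(x)|\,dx$. We say that $\mu\in\mathcal D$ is an *$\varepsilon$-modification* of $\nu\in\mathcal D$ if $\|\mu-\nu\|<\varepsilon$ and $\mu/\nu$ is constant outside a compact set of Lebesgue measure less than $\varepsilon$. We set $Q=[-1,1]^d$.

**Theorem 2.** *Let $d\ge2$, $\nu\in\mathcal D$, $k\ge1$ and $\varepsilon>0$. Let $q_1,\dots,q_n$ be distinct points of $\mathbb R^d$, and let $z_1,\dots,z_n$ be distinct points of $\mathbb R^d$.*

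*(a) Let $\Phi_i$ be smooth maps defined near $q_i$, with $\Phi_i(q_i)=z_i$ and $\det D\Phi_i(q_i)>0$. There is an $\varepsilon$-modification $\mu$ of $\nu$ such that*
$$D^jS^\mu(q_i)=D^j\Phi_i(q_i)\qquad\text{for }0\le j\le k,\ 1\le i\le n.$$

*(b) Let $H_i:Q\to\mathbb R^d$ be smooth orientation-preserving embeddings. For every small enough $\ell>0$, there is an $\varepsilon$-modification $\mu$ of $\nu$ such that*
$$\left\|\ell^{-1}\big(S^\mu(q_i+\ell\,\cdot)-z_i\big)-H_i\right\|_{C^k(Q)}<\varepsilon\qquad\text{for }1\le i\le n.$$

Part (a) implies that no nontrivial cost works for all $\mu\in\mathcal D$. A given smooth map $S^\mu$ is of course optimal for the tailored cost $|S^\mu(x)-z|^2$. For a generic measure, even a cost which depends on $\mu$ is of no help.

**Theorem 3.** *Let $d\ge2$.*

*(a) For every nontrivial continuous cost, every $\nu\in\mathcal D$ and every $\varepsilon>0$, there is an $\varepsilon$-modification $\mu$ of $\nu$ such that $\pi^\mu$ violates* (3).

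*(b) Let $\mathcal X$ be either $(\mathcal P_2,W_2)$ or the set of densities in $\mathcal P_2$ with the norm $\|\cdot\|$. The measures $\mu$ such that the support of $\pi^\mu$ is $\mathbb R^d\times\mathbb R^d$ form a dense $G_\delta$ subset of $\mathcal X$. For each of them, $\pi^\mu$ violates* (3) *for every nontrivial continuous cost.*

These constructions use regions of very low density, whereas the counterexample of [11] is log-concave. In the log-concave class we can exclude at once all the costs which vanish exactly on the diagonal.

**Proposition 4.** *Let $d\ge2$. There are densities $\mu=(1+g)\gamma\in\mathcal D$, with $g$ supported in a fixed ball and arbitrarily small in $C^\infty$, such that $S^\mu$ has a periodic point which is not fixed. In particular $\mu$ can be taken strongly log-concave, and $\pi^\mu$ violates* (3) *for every cost such that $c(x,x)=0<c(x,z)$ for all $x\ne z$.*

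We first prescribe the values of $S^\mu$, which is enough for Theorem 3. We then prescribe its local shape to obtain Theorem 2. The proof of Proposition 4 is independent and comes last.

**Notations and two standard facts.** Unless stated otherwise, convergence of maps is in $C^\infty_{\rm loc}$. A *family* depends continuously on a parameter $p$ in a closed Euclidean ball $\mathcal B$ centered at $0$. Families of compactly supported objects have a common compact support, and limits of families are uniform in $p$. The canonical basis is $e_1,\dots,e_d$. We use the following consequences of Gronwall's lemma and of Brouwer's theorem.

**(G)** Suppose that the flow of a time-dependent vector field exists on a given time interval. A small perturbation of the field in $L^1_tC^k_{\rm loc}$ changes the flow in $C^k_{\rm loc}$ by at most a proportional amount. The constant is controlled by the $L^1_tC^{k+1}$ norm of the field near the trajectories.

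**(B)** If a continuous map, defined on a product of closed balls of radius $\beta$, moves each component by at most $\beta$, then its image contains the center of the product.

**Moving points along needles.** A particle placed in an empty ellipsoid is driven to the center by the incoming heat. Its speed is of order $1/t$, which is not integrable at $0$, so this happens however thin the ellipsoid is. When $d\ge2$, a long and thin ellipsoid can be emptied at almost no cost in mass.

**Lemma 5.** *Let $\mu\in\mathcal D$ and $R>0$. Assume that the closed balls $B(\bar q_i,10R)$, $1\le i\le n$, are disjoint, and that $0<|q_i-\bar q_i|\le R$. For every $\varepsilon>0$ there is an $\varepsilon$-modification $\tilde\mu$ of $\mu$ with $S^{\tilde\mu}(q_i)=S^\mu(\bar q_i)$ for all $i$.*

*Proof.* Fix $0<\beta<\min_i|q_i-\bar q_i|$, and let $m=(m_i)$ range over the product of the closed balls $B(\bar q_i,\beta)$. For small $h>0$, write $x=(x_1,x')$ and set
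$$\mathcal E(x)=\frac{x_1^2}{16R^2}+\frac{|x'|^2}{h^2},\qquad f=\chi(\mathcal E).$$
Here $\chi$ is smooth and nondecreasing, vanishes exactly on $(-\infty,1]$, and equals $1$ on $[4,\infty)$. Let $0\le\zeta\le1$ be a smooth function of $(x_1,|x'|)$, equal to $1$ within distance $2\sqrt h$ of the segment $[-8R,8R]e_1$ and to $0$ beyond distance $3\sqrt h$.

Move $f$ and $\zeta$ by an isometry which sends $0$ to $m_i$ and the positive first axis to the half-line from $m_i$ through $q_i$. Call the results $f_i$ and $\zeta_i$. For a number $\kappa\in(0,1]$ to be chosen, we define
$$\tilde\mu=\Big(1-\sum_i\zeta_i\Big)\mu+\sum_i\zeta_i\,(\kappa+f_i).$$
This function depends continuously on $m$. The supports of the $\zeta_i$ lie in the balls $B(\bar q_i,10R)$ and have measure $O(h^{(d-1)/2})$. So, once normalized, $\tilde\mu$ is an $\varepsilon$-modification of $\mu$ for small $h$. We follow $x(t)=X_t^{\tilde\mu}(q_i)$. The constants $C$ below do not depend on $h,\kappa,m$ or $t$.

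*Step 1: up to time $h^2$, the particle stays in the needle.* We use the coordinates of the $i$-th needle, so that $x'(0)=0$ and $0<x_1(0)\le2R$. Let $K=\{\mathcal E\le1/2\}$. The function $f$ is even in each variable and nondecreasing in its modulus, and Gaussian convolution preserves these properties. Hence
$$\bar w:=w^{\kappa+f}=\frac{f*\gamma_t}{\kappa+f*\gamma_t}\,w^f\qquad\text{satisfies }x_j\bar w_j\le0\text{ for all }j.$$

Let $t\le h^2$. Since $f=1$ on a half-space at distance at most $3h$ from each point of $K$, we have $f*\gamma_t\ge C^{-1}e^{-8h^2/t}$ on $K$. Also $|\nabla f*\gamma_t|\le Ct^{-1/2}$. The function $\tilde\mu-\kappa-f$ is bounded and vanishes within distance $\sqrt h$ of $K$. Its convolution with $\gamma_t$, and the gradient of this convolution, are thus at most $Ct^{-1/2}e^{-h/(4t)}$ on $K$. For small $h$ we deduce
$$|w^{\tilde\mu}-\bar w|\le Ct^{-1}e^{-h/(8t)}\qquad\text{on }(0,h^2]\times K.$$
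The right-hand side has integral $o(h)$. While the particle is in $K$, each $|x_j|$ can therefore increase by at most $o(h)$ over any subinterval of $[0,h^2]$. As $\mathcal E(x(0))\le1/4$, the particle stays in $K$, and $|x'|=o(h)$.

*Step 2: it reaches the center.* Let $K'=K\cap\{x_1\ge h\}$. We have $2t\,w^f(t,x)=x-\bar a$, where $\bar a$ is the barycenter of the probability density proportional to $a\mapsto f(a)\gamma_t(x-a)$. Let $(t,x)\to(0,x^*)$ with $x^*\in K'$. By Laplace's method, this density concentrates, together with its first moment, on the points of $\{\mathcal E\ge1\}$ which are nearest to $x^*$.

Such a point $a$ has $a_1\ge0$, since otherwise its reflection would be nearer. It also satisfies $a-x^*=\lambda\nabla\mathcal E(a)$ with $\lambda>0$. This excludes $a_1=0$ and gives $a_1>x_1^*$. By compactness there are $c_0>0$ and $0<t_0\le h^2$, depending on $h$ but not on $m$ or $\kappa$, such that
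$$w_1^f\le-c_0/t\qquad\text{on }(0,t_0]\times K'.$$

Choose $t_1>0$ with $c_0\log(t_0/t_1)>6R$, and let $\kappa$ be the minimum of $f*\gamma_t$ on $[t_1,t_0]\times K$. Then $\bar w_1\le-c_0/(2t)$ on $[t_1,t_0]\times K'$, so $x_1$ cannot stay above $h$ on $[0,t_0]$. Thus $|x_1|\le h$ at some time, and Step 1 gives, in the original coordinates, $|x(h^2)-m_i|\le2h$.

*Step 3: the needle is then forgotten.* Let $h^2\le t\le1$. Outside $n$ slabs of width $4h\le4\sqrt t$, we have $\tilde\mu\ge\min(\mu,1)$. These slabs cover at most half of any ball of radius $A\sqrt t$, if $A=A(n,d)$ is large. Hence $\tilde\mu*\gamma_t\ge1/C$, and so $|w^{\tilde\mu}|\le C/\sqrt t$, on the balls $B(\bar q_i,10R)$. For small $\tau\ge h^2$ it follows that $|x(\tau)-m_i|\le C\sqrt\tau$.

Fix $\tau$ and let $s=\tau^{-1/2}$. By (6), $S^{\tilde\mu}(q_i)=F_s^{\tilde\mu}(sx(\tau))$. When $h\to0$, formula (5) and (G) give
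$$F_s^{\tilde\mu}(s\,\cdot)\to F^\mu_s(s\,\cdot)=S^\mu\circ(X^\mu_\tau)^{-1},$$
uniformly in $m$. Moreover $(X_\tau^\mu)^{-1}\to\mathrm{Id}$ as $\tau\to0$. Taking first $\tau$ and then $h$ small, we obtain
$$\big|(S^\mu)^{-1}\big(S^{\tilde\mu}(q_i)\big)-m_i\big|\le\beta\qquad\text{for all }i\text{ and }m.$$
The points $S^{\tilde\mu}(q_i)$ depend continuously on $m$, and (B) concludes the proof. □

**Corollary 6.** *In the setting of Theorem 2, some $\varepsilon$-modification $\mu$ of $\nu$ satisfies $S^\mu(q_i)=z_i$ for all $i$.*

*Proof.* As $d\ge2$, the space of $n$-tuples of distinct points is path connected. Join $((S^\nu)^{-1}(z_i))_i$ to $(q_i)_i$ by a path in this space. Along the path the mutual distances are bounded below, so it can be cut into $N\ge2$ steps which are short enough for Lemma 5. After a small perturbation of the intermediate tuples, every point moves at every step. We apply the lemma $N$ times, with $\varepsilon/N$. □

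*Proof of Theorem 3.* If $c$ is nontrivial, there are points with
$$c(q_1,z_1)+c(q_2,z_2)>c(q_1,z_2)+c(q_2,z_1),$$
and necessarily $q_1\ne q_2$ and $z_1\ne z_2$. With Corollary 6 this proves (a). It also proves the last sentence of (b).

For a nonempty open set $O\subset\mathbb R^{2d}$, the set $\{\mu\in\mathcal X:\pi^\mu(O)>0\}$ is open by (7). It contains every $\mu\in\mathcal D$ such that the graph of $S^\mu$ meets $O$. The class $\mathcal D$ is dense in $\mathcal X$, since it contains all strict convex combinations of $\gamma$ and a smooth compactly supported density. So our open set is dense, by Corollary 6. We let $O$ range over a countable basis and apply Baire's theorem. □

**Two ways of separating scales.** To prescribe the local shape of $S^\mu$, we will place a small structure inside a larger one, either in a smooth background or in the place of an atom.

Let $\mathcal F$ be the set of positive functions $f$ such that $f-1$ is a Schwartz function, with the Schwartz topology. Let $\mathcal F_c$ be the subset where $f-1$ has compact support. For $f\in\mathcal F$ we have $f*\gamma_t\ge\inf f>0$, hence
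$$\|w^f(t,\cdot)\|_{C^k(\mathbb R^d)}\le C_k(1+t)^{-(d+1)/2}.$$
This is integrable because $d\ge2$. So $X_t^f$ converges, as $t\to\infty$, to a diffeomorphism which depends continuously on $f$. We denote it by $S^f$ as well. Conservation of mass and scaling give
$$\det DS^f=f,\qquad S^{f(\lambda\,\cdot)}=\lambda^{-1}S^f(\lambda\,\cdot).\tag{8}$$
If $f$ is radial, then $S^f(0)=0$ and $DS^f(0)=f(0)^{1/d}\,\mathrm{Id}$.

**Lemma 7.** *Let $g$ belong to $\mathcal D$ or to $\mathcal F$, let $q_1,\dots,q_n$ be distinct, and let $f_1,\dots,f_n\in\mathcal F_c$. Set $g_\ell=g\prod_if_i((\cdot-q_i)/\ell)$. Then, as $\ell\to0$,*
$$\ell^{-1}\big(S^{g_\ell}(q_i+\ell\,\cdot)-S^g(q_i)\big)\to DS^g(q_i)\,S^{f_i}.$$
*The same holds for families $f_{i,p}$.*

*Proof.* The function $g_\ell-g$ has $L^1$ norm $O(\ell^d)$, and its derivatives of order $j$ are $O(\ell^{-j})$. Therefore
$$|D^j(g_\ell-g)*\gamma_t|\le C_j\ell^d(\ell^2+t)^{-(d+j)/2}.$$
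The ratio $(g_\ell*\gamma_t)/(g*\gamma_t)$ is bounded below. Differentiating its logarithm, we find, on compact sets and for $t\le1$,
$$|D^j(w^{g_\ell}-w^g)|\le C_j\ell^d(\ell^2+t)^{-(d+j+1)/2}.\tag{9}$$
Let $\bar x(t)=X_t^g(q_i)$ and $\xi_t=\ell^{-1}(X_t^{g_\ell}(q_i+\ell\,\cdot)-\bar x(t))$, and fix a large number $L$.

The functions $g_\ell(q_i+\ell\,\cdot)$ are uniformly bounded and converge to $g(q_i)f_i$. Their heat evolutions thus converge, uniformly for times in $[0,L]$. Since $\bar x(L\ell^2)=q_i+O(\ell^2)$, scaling and (G) give $\xi_{L\ell^2}\to X_L^{f_i}$.

On $[L\ell^2,1]$ we have
$$\dot\xi=\frac{w^g(t,\bar x+\ell\xi)-w^g(t,\bar x)}{\ell}+\frac{(w^{g_\ell}-w^g)(t,\bar x+\ell\xi)}{\ell}.$$
The first term converges to $Dw^g(t,\bar x)\xi$. By (9), the $C^k_{\rm loc}$ norm in $\xi$ of the second is at most $C\ell^{d-1}(\ell^2+t)^{-(d+1)/2}$, whose integral is at most $CL^{(1-d)/2}$. Letting $\ell\to0$ and then $L\to\infty$, we get $\xi_1\to DX_1^g(q_i)S^{f_i}$.

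After time $1$, the two flows differ by $O(\ell^d)=o(\ell)$ in $C^k_{\rm loc}$. Indeed, if $g\in\mathcal F$, then (9) holds for all $t$. If $g\in\mathcal D$, then $b^{g_\ell}-b^g=O(\ell^d)$ in $C^k_{\rm loc}$ for $s\le1$. The chain rule gives the claim. All the estimates are uniform for families. □

**Lemma 8.** *Let $\omega=m\delta_0+\omega'$, where $m>0$ and $\omega'\ge0$ vanishes near $0$. Assume either that $\omega'$ is finite with compact support, and set $s_0=0$, or that it has a bounded density, and set $s_0=1$. Then $G^\omega=\lim_{s\to\infty}F^\omega_{s,s_0}$ exists.*

*Let $\sigma$ be a compactly supported probability measure, let $\sigma_\ell$ be its image under $x\mapsto\ell x$, and let $\omega_\ell=m\sigma_\ell+\omega'$. For every $s_1>0$,*
$$F^{\omega_\ell}_{s_1/\ell,\,s_0}\to G^\omega\circ F^\sigma_{s_1}\qquad\text{as }\ell\to0.$$
*The same holds for families $\sigma_p$, with $\omega$ either fixed or carried by a fixed finite set with weights continuous in $p$.*

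*Proof.* For $s\ge1$, the functions $Z^{\omega'}$ and $N^{\omega'}$ are $O(e^{-c_1s^2})$ in $C^k_{\rm loc}$, for some $c_1>0$. So is $b^\omega=N^{\omega'}/(m+Z^{\omega'})$, and therefore $G^\omega$ exists. Next,
$$b^{\omega_\ell}(s,y)=\frac{m\ell N^\sigma(\ell s,y)+N^{\omega'}(s,y)}{mZ^\sigma(\ell s,y)+Z^{\omega'}(s,y)}.$$
For $\ell s\le s_1$ and bounded $y$, the quantity $Z^\sigma(\ell s,y)$ is bounded below. On $[L,s_1/\ell]$, the field $b^{\omega_\ell}$ thus differs from $\ell b^\sigma(\ell s,y)$ by $O(e^{-c_1s^2})$, uniformly in $\ell$. The latter field has bounded $L^1_sC^k_{\rm loc}$ norms, and its flow from $s_1/\ell$ to $L$ is $F^\sigma_{s_1,\ell L}$, which tends to $F^\sigma_{s_1}$. On $[s_0,L]$ we have $b^{\omega_\ell}\to b^\omega$. We conclude by (G), letting $\ell\to0$ and then $L\to\infty$. Again the estimates are uniform for families. □

**Building shears out of three atoms.** Lemma 8 allows us to compose the maps $G^\omega$, and we now study the simplest of them. Let $\Gamma$ be the distribution function of the standard normal law. For a unit vector $e$, a number $\alpha\in\mathbb R$ and $m\in(0,1]$, take
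$$\omega=(1-m)\Gamma(\alpha)\,\delta_{-e}+m\,\delta_0+(1-m)(1-\Gamma(\alpha))\,\delta_e .$$
Equation (5) only changes the coordinate $u=y\cdot e$, and it preserves $\int\Gamma(u-s\,a\cdot e)\,d\omega(a)$. Comparing $s=\infty$ with $s=0$, we see that $G^\omega$ replaces $u$ by $g(u)$, where
$$\Gamma(g(u))-\Gamma(\alpha)=m\big(\Gamma(u)-\Gamma(\alpha)\big).\tag{10}$$
We call this map *elementary* and denote it by $E_{e,\alpha,m}$. It follows from (10) that
$$g(\alpha+u)=\alpha+mu\,\varrho(u,m),\qquad\text{with }\varrho\text{ smooth on }\mathbb R\times[0,1]\text{ and }\varrho(0,m)=1.\tag{11}$$

**Definition 9.** *A family of smooth maps $A_p:\mathbb R^d\to\mathbb R^d$ is attainable if, for all small $r>0$, there are numbers $\lambda_r>0$ and finite compositions $G_{r,p}$ of elementary maps such that*
$$\lambda_r\to0\qquad\text{and}\qquad\lambda_r^{-1}G_{r,p}(r\,\cdot)\to A_p\qquad\text{as }r\to0.$$
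*For each $r$, the number and the directions of the factors must be independent of $p$, and their parameters $\alpha,m$ continuous in $p$.*

Attainable families are stable under composition, as one sees by using $G'_{\lambda_r,p}\circ G_{r,p}$. They are stable under limits by a diagonal argument.

**Lemma 10.** *Families of positive diagonal matrices are attainable. So are the families of shears $x\mapsto x+\tau(p)(u\cdot x)^ju'$, where $j\ge0$, $u\cdot u'=0$ and $\tau$ is continuous.*

*Proof. Affine maps.* Constant dilations are attained by taking $G_r=\mathrm{Id}$. By (11), the map $E_{e,0,m(p)}$ with $\lambda_r=r$ attains the multiplication of the coordinate along $e$ by $m(p)$. This gives the families of positive diagonal matrices, in any fixed orthonormal basis. Symmetric matrices generate the Lie algebra of all matrices, so positive definite matrices generate the group of matrices with positive determinant. Every element of this group is therefore attainable. The maps $E_{e,r\tau,1/2}$ attain $x\mapsto x+\frac12(\tau-x\cdot e)e$, which yields the translations.

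Set $U_{j,\tau}(x)=x+\tau x_1^je_2$. Every shear is conjugate to a map of this form by a matrix with positive determinant. For $\tau>0$, the map $U_{j,\pm\tau}$ is conjugate to $U_{j,\pm1}$ by $\mathrm{diag}(1,\tau,1,\dots,1)$. Also $U_{j,\tau(p)}=U_{j,\tau(p)+C}\circ U_{j,-C}$, where $C$ can be taken large. It remains to attain $U_{j,\pm1}$ for $j\ge2$.

*Degree two.* We squeeze a small cube onto a segment, bend the segment, and squeeze it along its own direction. Let $G'_r$ be the composition of the maps $E_{e_i,0,r}$ for $2\le i\le d$. With $x'=x-x_1e_1$, and all remainders understood in $C^\infty_{\rm loc}$, (11) gives
$$G'_r(rx)=rx_1e_1+r^2x'+O(r^3).$$
Let $\theta=(e_1+e_2)/\sqrt2$ and $E=E_{\theta,1,1/2}$. For this map, (10) gives $g(0)>0$ and $g''(0)=g(0)g'(0)^2>0$. Put $y^*=E(0)=g(0)\theta$ and $M=DE(0)$. Since $M\theta=g'(0)\theta$, there is $\tau_0>0$ such that
$$E(G'_r(rx))=y^*+M\big[rx_1e_1+r^2x'+r^2\tau_0x_1^2(e_1+e_2)\big]+O(r^3).$$
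Now apply $E_{e,\,y^*\cdot e,\,r}$ with $e=Me_1/|Me_1|$. If $\Pi$ is the orthogonal projection onto $e^\perp$, the result is, by (11),
$$y^*+r^2\big[x_1Me_1+\Pi M(x'+\tau_0x_1^2e_2)\big]+O(r^3)=y^*+r^2M'U_{2,\tau_0}(x)+O(r^3).$$
Here $M'e_1=Me_1$ and $M'e_i=\Pi Me_i$ for $i\ge2$, so $\det M'=\det M>0$. Finally, for a suitable $m\in(0,1)$, the map $E'=E_{\theta,-1,m}$ sends $y^*$ to $0$. Thus $DE'(y^*)M'U_{2,\tau_0}$ is attainable, with $\lambda_r=r^2$, and so is $U_{2,\tau_0}$. Conjugating by $\mathrm{diag}(\pm\tau_0,\pm\tau_0,1,\dots,1)$, with equal signs, gives $U_{2,\pm1}$.

*Higher degrees.* Suppose that $U=U_{j,1}$ and its inverse are attainable, with $j\ge2$. So are $V(x)=x+x_2^2e_1$ and its inverse. A Taylor expansion gives
$$(UVU^{-1}V^{-1})^{\pm1}(x)=x\pm Y(x)+O(|x|^{j+2}),\qquad Y(x)=jx_1^{j-1}x_2^2\,e_2-2x_1^jx_2\,e_1 .$$
Let $B$ be the matrix with columns $e_1+e_2,\ je_2-2e_1,\ e_3,\dots,e_d$. Then $\det B=j+2>0$ and $Y(Be_1)=Be_2$. With $\Lambda_r=\mathrm{diag}(r,r^{j+1},\dots,r^{j+1})$, we obtain
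$$\Lambda_r^{-1}B^{-1}(UVU^{-1}V^{-1})^{\pm1}B\Lambda_r\to U_{j+1,\pm1}\qquad\text{as }r\to0.$$
This completes the induction. □

The next lemma is the classical argument of [3, 7, 16], with parameters.

**Lemma 11.** *Let $H^0_p,H^1_p:Q\to\mathbb R^d$ be embeddings, smooth in $(p,x)$, whose Jacobian determinants are positive and independent of $x$. Then $H^1_p$ is a limit in $C^\infty(Q)$ of families $A_p\circ H^0_p$ with $A_p$ attainable.*

*Proof.* Families of dilations are attainable, so we may assume that the determinants equal $1$. The two families can then be joined by a smooth path $H_{t,p}$ of families of volume-preserving embeddings. To see this, shrink $p$ to $0$, deform an embedding $H$ to an affine map through $H(0)+(H(tx)-H(0))/t$, and use the connectedness of $SL_d(\mathbb R)$.

The velocity of this path is a divergence-free field on $H_{t,p}(Q)$. The Poincaré lemma on $Q$, transported by $H_{t,p}$, writes it as
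$$\sum_{i<j}\big(\partial_j\beta_{ij}\,e_i-\partial_i\beta_{ij}\,e_j\big),$$
with $\beta_{ij}$ smooth in $(t,p,x)$. We extend the $\beta_{ij}$ to smooth compactly supported functions and approximate them by polynomials. By (G), this changes the flow on $H^0_p(Q)$ as little as we wish.

Every polynomial in $x$ is a linear combination of powers of linear forms. The new field is therefore a finite sum of terms $\tau(t,p)(u\cdot x)^lu'$, where $u'=u_je_i-u_ie_j$ is orthogonal to $u$. By the Lie-Trotter formula, its flow is a limit of compositions of the shears of Lemma 10. □

**Building the densities.** We can now show that the maps $S^f$ approximate everything that preserves orientation.

**Proposition 12.** *Let $H_p:Q\to\mathbb R^d$ be orientation-preserving embeddings, smooth in $(p,x)$. Then $H_p$ is a limit in $C^\infty(Q)$ of maps $S^{f_p}$, where $f_p$ is a family in $\mathcal F_c$.*

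*Proof. Step 1: the Jacobian determinant.* Choose probability densities $\sigma_p$, smooth in $(p,x)$ and with a common compact support, which are proportional to $\det DH_p$ on $Q$. For $s>0$, set
$$\rho_p=\sigma_p*\gamma_{1/s^2},\qquad\Upsilon(y)=\sqrt{2\pi}\,\big(\Gamma(y_i)-\tfrac12\big)_{1\le i\le d},\qquad J_p=\Upsilon\circ F_s^{\sigma_p}(s\,\cdot).$$
As $F_s^{\sigma_p}(s\,\cdot)$ pushes $\rho_p$ onto $\gamma$, we have $\det DJ_p=(2\pi)^{d/2}\rho_p$.

For a smooth positive function $\rho$ on $Q$, let $K_\rho$ be the Knothe map from the normalized density $\rho$ to the uniform density on $Q$ [14, Section 2.3]. It is a diffeomorphism of $Q$ with Jacobian determinant proportional to $\rho$. Being given by conditional distribution functions, it depends smoothly on $\rho$.

Lemma 11 applies to $J_p\circ K_{\rho_p}^{-1}$ and $H_p\circ K_{\sigma_p}^{-1}$. It gives attainable families $A_p$ such that $A_p\circ J_p$ approximates $H_p\circ K_{\sigma_p}^{-1}\circ K_{\rho_p}$, and this last family tends to $H_p$ as $s\to\infty$. It is thus enough to approximate $A_p\circ J_p$, for a fixed $s$ and a fixed attainable family $A_p$.

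*Step 2: approximation up to a constant factor.* Let $\omega=\delta_0+\chi$, where $\chi\ge0$ is smooth and radial, vanishes near $0$, and equals $1$ outside a ball. Put $\Theta=S^{\omega*\gamma}\circ G^\omega$. By symmetry the origin is fixed along the flow, and the linearized equation there is scalar. Hence $\Theta(0)=0$ and $D\Theta(0)=\vartheta\,\mathrm{Id}$ with $\vartheta>0$.

Let $G''_r$ be the composition of the maps $E_{e_i,0,r}$ for $1\le i\le d$. By (10), $r^{-1}G''_r\to\Upsilon$. With the notation of Definition 9, it follows that
$$(\vartheta\lambda_r)^{-1}\,\Theta\circ G_{r,p}\circ G''_r\circ F_s^{\sigma_p}(s\,\cdot)\to A_p\circ J_p.\tag{12}$$
We fix a small $r$ and apply Lemma 8 once for each elementary factor. This shows that $G_{r,p}\circ G''_r\circ F_s^{\sigma_p}$ is a limit of families $F_{s'}^{\sigma'_p}$, where the $\sigma'_p$ are compactly supported probability measures.

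We apply Lemma 8 once more, to $\sigma'_p$ and the measure $\omega$ above, and call $\omega_{\ell,p}$ the resulting measures. The functions $f_p=\omega_{\ell,p}*\gamma_{(\ell/s')^2}$ form a family in $\mathcal F$, and $\omega_{\ell,p}*\gamma\to\omega*\gamma$ in $\mathcal F$. Therefore
$$S^{f_p}\big((\ell/s')\,\cdot\big)=S^{\omega_{\ell,p}*\gamma}\circ F^{\omega_{\ell,p}}_{s'/\ell,\,1}\to\Theta\circ F_{s'}^{\sigma'_p}\qquad\text{as }\ell\to0.$$
We insert this in (12), rescale $f_p$ using (8), and cut off $f_p-1$ far from the origin. The result is a family $\tilde f_p$ in $\mathcal F_c$ and a constant $\kappa>0$, independent of $p$, such that $\kappa S^{\tilde f_p}$ is as close to $A_p\circ J_p$ as we wish.

*Step 3: removing the factor.* Take a radial $g\in\mathcal F_c$ with $g(0)=\kappa^d$, so that $DS^g(0)=\kappa\,\mathrm{Id}$. Lemma 7 and (8) give $S^{g(\ell\,\cdot)\tilde f_p}\to\kappa S^{\tilde f_p}$ as $\ell\to0$. □

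*Proof of Theorem 2.* By Corollary 6, there is an $\varepsilon/2$-modification $\bar\mu$ of $\nu$ with $S^{\bar\mu}(q_i)=z_i$. Let $H_{i,p}$ be families as in Proposition 12, and let $\varepsilon'>0$. We apply that proposition to $DS^{\bar\mu}(q_i)^{-1}H_{i,p}$ and insert the resulting functions $f_{i,p}$ in $\bar\mu$ by Lemma 7. For every small $\ell$, this gives a family $\mu_p$ of $\varepsilon$-modifications of $\nu$ such that
$$\left\|\ell^{-1}\big(S^{\mu_p}(q_i+\ell\,\cdot)-z_i\big)-H_{i,p}\right\|_{C^k(Q)}<\varepsilon'\qquad\text{for all }i\text{ and }p.\tag{13}$$
For constant families, this is (b).

For (a), let $p=(p_1,\dots,p_n)$ be an $n$-tuple of polynomial maps of degree at most $k$, and set
$$H_{i,p}(x)=D\Phi_i(q_i)x+p_i(x).$$
We take the radius $\beta$ of $\mathcal B$ so small that these maps are orientation-preserving embeddings of $Q$. Let $\mathcal T(p)$ be the $n$-tuple of Taylor polynomials of order $k$ at $0$ of the maps
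$$\ell^{-1}(S^{\mu_p}-\Phi_i)(q_i+\ell\,\cdot).$$
The map $\mathcal T$ is continuous. Since $\ell^{-1}(\Phi_i(q_i+\ell\,\cdot)-z_i)\to D\Phi_i(q_i)$, estimate (13) gives $|\mathcal T(p)-p|\le\beta$ on $\mathcal B$, provided $\varepsilon'$ and then $\ell$ are small. By (B), $\mathcal T(p)=0$ for some $p$, and $\mu=\mu_p$ satisfies (a). □

**Building a log-concave counterexample.** The obstruction to optimality in [10, 15, 11] is a commutator of Hessian matrices. We now use such a commutator to turn points around a circle.

*Proof of Proposition 4.* Take $\varphi,\psi\in C_c^\infty(\mathbb R^d)$, with $\varphi=0$ on the unit ball. For small $\eta>0$, the function
$$\mu^\eta=(1+\eta\mathcal L\varphi+\eta^2\mathcal L\psi)\gamma$$
belongs to $\mathcal D$. With $\varphi_t=P_t\varphi$ and $\psi_t=P_t\psi$, the velocity in (2) is $-\nabla\log(1+\eta\dot\varphi_t+\eta^2\dot\psi_t)$. The functions $\dot\varphi_t$ and $\dot\psi_t$ are bounded and their spatial derivatives are $O(e^{-t})$, so (2) can be expanded in $\eta$ uniformly in time. On the unit ball we find $S_t=\mathrm{Id}-\eta\nabla\varphi_t+O(\eta^2)$, and then
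$$S^{\mu^\eta}=\mathrm{Id}+\eta^2(W+\nabla\psi)+O(\eta^3),\qquad W=\int_0^\infty\big(D^2\dot\varphi_t\,\nabla\varphi_t+\dot\varphi_t\nabla\dot\varphi_t\big)\,dt.\tag{14}$$
In particular,
$$DW-DW^\top=\int_0^\infty[D^2\dot\varphi_t,D^2\varphi_t]\,dt.$$

*Choice of $\varphi$.* Let $B_1=e_1\otimes e_1-e_2\otimes e_2$ and $B_2=e_1\otimes e_2+e_2\otimes e_1$. We take
$$\varphi(x)=\chi_1(|x|)\,x\cdot B_1x+\chi_2(|x|)\,x\cdot B_2x,$$
where $\chi_1,\chi_2\ge0$ are smooth, nonzero, and supported in $(2,3)$ and $(3,4)$ respectively. As the $B_j$ are traceless, Mehler's formula gives $D^2\varphi_t(0)=a_1(t)B_1+a_2(t)B_2$, with
$$a_j(t)=C(t)\int\chi_j(|y|)\,|y|^4\exp\Big(-\frac{|y|^2-9}{2(1-e^{-2t})}\Big)dy$$
and a common factor $C(t)>0$. The integral has a negative time derivative for $j=1$ and a positive one for $j=2$. Thus $\dot a_1a_2-\dot a_2a_1<0$ for $t>0$, and $DW(0)-DW(0)^\top$ is a nonzero multiple of $[B_1,B_2]=2(e_1\otimes e_2-e_2\otimes e_1)$. By Stokes' theorem, there is a small circle $\mathcal C$ around $0$, in the plane of $e_1$ and $e_2$, along which the tangential component of $W$ has a nonzero mean $\alpha$.

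*Choice of $\psi$.* Let $\mathbf t$ be the unit tangent to $\mathcal C$. The field $\alpha\mathbf t-W$ has zero circulation along $\mathcal C$, so it is the restriction to $\mathcal C$ of a smooth gradient $\nabla\psi_0$. We take $\psi=\psi_0-A\operatorname{dist}(\cdot,\mathcal C)^2$ near $\mathcal C$. Then $\mathcal C$ is a periodic orbit of $u=W+\nabla\psi$, with some period $T_0$. The last term of $\psi$ multiplies the normal linearized flow by $e^{-2At}$. We fix $A$ so large that $1$ is not a normal multiplier of the orbit.

*Closing the orbit.* Let $x^*\in\mathcal C$, and let $x$ range over the hyperplane normal to $\mathcal C$ at $x^*$. By the choice of $A$, the map $(x,T)\mapsto\exp(Tu)(x)-x$ has a nondegenerate zero at $(x^*,T_0)$. By (14) and the convergence of Euler's scheme, near this zero it is the uniform limit, as $N\to\infty$, of the continuous maps
$$(x,T)\mapsto\big(S^{\mu^\eta}\big)^{\circ N}(x)-x,\qquad\eta=\sqrt{T/N}.$$
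By (B), applied in suitable local coordinates, these maps vanish at some point near $(x^*,T_0)$ for all large $N$. This gives a periodic point with $\eta$ arbitrarily small. It is not fixed, by (14) and because $u(x^*)\ne0$.

Finally, let $q_1,\dots,q_N$ be the orbit, with $q_{N+1}=q_1$. The pairs $(q_i,q_{i+1})$ lie in the support of $\pi^{\mu^\eta}$, and $\sum_ic(q_i,q_{i+1})>0=\sum_ic(q_i,q_i)$. This contradicts (3). □

**Concluding remarks.** The assumption $d\ge2$ is necessary, since on the line $S^\mu$ is the monotone rearrangement. Theorem 2 is compatible with (7) and with the stability estimates of [6], because our modifications change the map appreciably only on a set of small mass. For the same reason, it does not contradict the near optimality observed numerically in [9].

The proof of Theorem 2 gives no explicit upper or lower bound on $\mu/\nu$. We do not know which finite matchings remain possible when $\mu$ is required to be log-concave.
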